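# The Price of Anarchy of Interdependent Scheduling Games under Low-Degree Deviations

Claude

*Autonomous unpublished manuscript*

## Abstract

In an interdependent scheduling game, each of $k$ players orders $q$ services, and a service earns reward once it and all its predecessors are deployed. For uniform rewards, Abeliuk et al. (2016) placed the price of anarchy of pure Nash equilibria between $k(q+1)/(q+2k-1)$ and $(q+1)/2$. We show, also for uniform rewards, that how far the upper bound can be improved depends on which deviations the players consider. For correlated equilibria the price of anarchy is exactly $k(q+1)/(q+2k-1)$, which is less than $k$. For coarse correlated equilibria it is $(1+o(1))\,kq/(2k+4)$ as $q\to\infty$. Between these two concepts lie the equilibria that resist polynomial deviations of degree $d$. For all $k\ge3$ and $d\ge1$, their price of anarchy is $\Theta\big(kq/(k+\min\{q,d\sqrt q\})\big)$. For a fixed number $k\ge 3$ of players, a constant price of anarchy therefore requires degree $\Omega(\sqrt q)$, and this degree suffices.

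## 1 Introduction

After a storm, several utilities repair their networks at the same time. Each chooses the order of its own repairs, but a repaired pump is useless until another company has restored the line that feeds it. Abeliuk et al. [2016] modelled this situation as an *interdependent scheduling game* (ISG). Each of $k$ players deploys $q$ services, one per time step. A service pays its owner in every step in which it and all its prerequisites are in place.

When all services pay the same reward, pure Nash equilibria exist. Abeliuk et al. showed that their price of anarchy lies between $k(q+1)/(q+2k-1)$ and $(q+1)/2$. For a few utilities with many repairs each, these bounds are far apart. The first is a constant, while the second allows almost all welfare to be lost. The same authors showed that best responses can cycle. It is therefore natural to ask for guarantees under the weaker solution concepts that describe the outcomes of learning.

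Such a concept is a distribution over schedules from which no player wants to deviate. In a *coarse correlated equilibrium*, a deviation is a fixed schedule. In a *correlated equilibrium*, it is an arbitrary function of the schedule that the player was about to use. A player has $q!$ schedules, so the second requirement is demanding. A standard intermediate requirement admits the deviations that are polynomials of degree at most $d$.

**Contributions.** All results concern uniform rewards and $k,q\ge2$.

| Deviations | Price of anarchy | Range | Theorem |
|---|---|---|---|
| arbitrary | $\dfrac{k(q+1)}{q+2k-1}$ | all $k,q$ | 1 |
| degree $d$ | $\Theta\left(\dfrac{kq}{k+\min\{q,d\sqrt q\}}\right)$ | $k\ge3$, $d\ge1$ | 2 |
| fixed schedules | $(1+o(1))\dfrac{kq}{2k+4}$ | $q\to\infty$ | 5 |

The first row closes the gap left by Abeliuk et al., for pure, mixed and correlated equilibria alike. The other two rows show the limits of this improvement.

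Our main result is the lower bound in the second row. For every fixed $d\geq1$, it gives three-player games with an exact degree-$d$ equilibrium that loses a factor $\Omega(\sqrt q)$. Every correlated equilibrium of the same games loses a factor less than $3$. The matching upper bound also holds for two players, but our construction needs three.

The last row shows that for coarse correlated equilibria the bound $(q+1)/2$ can asymptotically be improved only by the factor $k/(k+2)$.

## 2 Related Work

The closest work is that of Abeliuk et al. [2016], whose Theorems 9 and 10 are the two bounds above. We know of no published improvement of them. We use their lower bound example, and our Lemma 1 is a variant of their Lemma 1. Smith et al. [2017] study a different game of infrastructure recovery.

Correlated equilibria are due to Aumann [1974], and their coarse version to Moulin and Vial [1978]. Roughgarden [2015] showed that price of anarchy bounds proved by smoothness extend to coarse correlated equilibria. By Theorem 5, no such proof gives a bound of $o(q)$ for ISGs. Feldman, Lucier and Nisan [2016] separate the two concepts by a constant factor in first-price auctions. Monnot and Piliouras [2017] show that the gap between Nash and coarse correlated equilibria is unbounded in general games.

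Equilibria relative to a class of deviations were developed by Greenwald and Jafari [2003] and by Gordon, Greenwald and Marks [2008]. Farina and Pipis [2023] study linear deviations, and we take the hierarchy of low-degree deviations from Zhang et al. [2024]. For each fixed degree, approximate equilibria of multilinear games can be learned and computed in polynomial time [Zhang et al., 2025]. Learning against arbitrary deviations can take exponentially many rounds [Daskalakis et al., 2024]. That literature determines the computational cost of raising the degree, whereas we determine the resulting gain in welfare. We are not aware of another class of games for which a price of anarchy that varies with the degree has been determined at every degree.

Two of our tools come from approximation theory. Lemma 2 is the dual form of the argument by which Nisan and Szegedy [1994] bound sensitivity in terms of degree. Related dual objects appear in Špalek [2008] and in Bun and Thaler [2013]. Lemma 3 uses a classical Jackson kernel.

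## 3 Our Model

Player $i$ owns a set $T_i$ of $q$ services, and these sets are disjoint. The dependencies form a transitive acyclic digraph $G$ on $T=\bigcup_iT_i$. An edge $u\to v$ means that $v$ depends on $u$. A *schedule* of player $i$ is a bijection $\pi_i:T_i\to\{1,\dots,q\}$, and a *profile* $\pi$ consists of one schedule per player. A service is *active* at time $t$ if it and all its predecessors are deployed by time $t$. Rewards are uniform: the utility $R_i(\pi)$ is the number of active services of player $i$, summed over $t=1,\dots,q$.

All services are active at time $q$. We call $X_i=R_i-q$ the *surplus* of player $i$ and put $X=\sum_iX_i$. The *welfare* of a profile is
$$\sum_iR_i=kq+X\le kq(q+1)/2. \tag{1}$$

Fix a topological order of $G$. For $t<q$, the *blocker* at time $t$ is the first service in this order that is not deployed by time $t$. All services before the blocker are active.

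The *release time* $\eta(v)$ of $v\in T_i$ is the latest slot in which another player deploys a predecessor of $v$, or $0$ if there is no such predecessor. It depends only on $\pi_{-i}$. We say that $v$ is *released* at time $t$ if $\eta(v)\le t$. Active services are released, and so is the blocker.

We identify a schedule with its permutation matrix $(s_{v,t})$, where $s_{v,t}=1$ if $\pi_i(v)=t$. By the Birkhoff–von Neumann theorem, the mixtures of these matrices are the doubly stochastic matrices. For such a matrix $Y$, let $y_{v,t}=\sum_{t'\le t}Y_{v,t'}$ be the probability that $v$ is deployed by time $t$. Note that $\sum_vy_{v,t}=t$. Define
$$U_i(Y,\pi_{-i})=\sum_{t=1}^q\ \sum_{v\in T_i:\ \eta(v)\le t}y_{v,t}.$$
This linear function ignores dependencies among the player's own services. Thus $R_i\le U_i$ on schedules, with equality if the schedule respects those dependencies. A player can always collect $U_i$ by reordering.

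**Lemma 1.** *For every schedule $\sigma$ of player $i$ there is a schedule $\sigma^*$ such that $R_i(\sigma^*,\pi_{-i})\ge U_i(\sigma,\pi_{-i})$ for all $\pi_{-i}$.*

*Proof.* Suppose that $u\to v$ for some $u,v\in T_i$ and that $v$ is deployed before $u$. Exchange them. Transitivity gives $\eta(u)\le\eta(v)$ for every $\pi_{-i}$, so $U_i$ does not decrease. The exchange increases the sum, over all services, of slot times topological rank. Repeating it therefore ends in a schedule that respects the dependencies within $T_i$, and there $R_i=U_i$. ∎

A *deviation* of player $i$ is a map $\varphi$ from his schedules to doubly stochastic matrices. It has *degree at most $d$* if every entry of $\varphi(\pi_i)$ is a polynomial of degree at most $d$ in the variables $s_{v,t}$. For instance, "exchange the first and last services" has degree at most one. "Do so only if $v$ is last" has degree at most two. The *gain* of $\varphi$ at a profile $\pi$ is
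$$U_i(\varphi(\pi_i),\pi_{-i})-R_i(\pi).$$
The reordering of Lemma 1 is thus free to the deviator and does not count towards the degree. Our upper bounds use this convention. It only strengthens our lower bounds.

A distribution over profiles is a *degree-$d$ equilibrium* if no deviation of degree at most $d$ has positive expected gain. By Lemma 1, the degree-$0$ equilibria are exactly the coarse correlated equilibria. Every function of a schedule has degree at most $q$, so the degree-$q$ equilibria are exactly the correlated equilibria.

Let $\mathrm{PoA}_d(k,q)$ be the largest ratio of the maximum welfare to the expected welfare of a degree-$d$ equilibrium, over all games with $k$ players and $q$ services each. It is non-increasing in $d$.

**Example 1** [Abeliuk et al., 2016, Theorem 9]. Player 1 has $q$ services without predecessors. All services of the other players depend on one of them, $v$. Any profile in which $v$ comes last is a pure Nash equilibrium with surplus $q(q-1)/2$. Deploying $v$ first attains the bound in (1). Hence, for all $d$,
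$$\mathrm{PoA}_d(k,q)\ge\frac{k(q+1)}{q+2k-1}. \tag{2}$$

## 4 Correlated Equilibria

When all deviations are available, Example 1 is the worst case.

**Theorem 1.** *For uniform rewards, the price of anarchy of pure Nash, mixed Nash and correlated equilibria is exactly $k(q+1)/(q+2k-1)$.*

*Proof.* By (1) and Example 1, it suffices to show that every correlated equilibrium has $\mathbb EX\ge q(q-1)/2$.

Consider a schedule $\pi_i$. Let $w_t$ be its service in slot $t$, and put $D_t=\{w_1,\dots,w_t\}$. For $t<q$, let $u_t$ be the first service of $T_i\setminus D_t$ in the topological order. For $1\le r<q$, let $\varphi_r(\pi_i)$ be the schedule whose set of deployed services at time $t$ is
$$(D_t\setminus\{w_r\})\cup\{u_t\}\quad\text{if }r\le t<q,\qquad\text{and } D_t\text{ otherwise.}$$
These sets have the right sizes. They are nested, because either $u_t\in D_{t+1}$ or $u_{t+1}=u_t$. We have
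$$U_i(\varphi_r(\pi_i),\pi_{-i})-U_i(\pi)=\sum_{t=r}^{q-1}\Big(\mathbf 1[\eta(u_t)\le t]-\mathbf 1[\eta(w_r)\le t]\Big).$$
Since $U_i(\pi)\ge R_i(\pi)$, the left side has non-positive expectation. Summing over $r$ gives
$$\sum_{t<q}t\,\Pr[\eta(u_t)\le t]\ \le\ \mathbb EU_i(\pi)-q\ \le\ \mathbb EX_i,$$
where the last step is the equilibrium condition for the identity map.

If player $i$ owns the blocker at time $t$, then the blocker is $u_t$, and so $\eta(u_t)\le t$. Some player owns the blocker. Summing over the players therefore yields $\mathbb EX\ge\sum_{t<q}t=q(q-1)/2$. ∎

## 5 Low-Degree Equilibria

The deviations in the last proof search a long list for the first missing service. Polynomials of low degree cannot carry out such a search, and the following theorem shows how much welfare this costs.

**Theorem 2.** *For uniform rewards and all $k\ge3$, $q\ge2$ and $d\ge1$,*
$$\mathrm{PoA}_d(k,q)=\Theta\left(\frac{kq}{k+\min\{q,d\sqrt q\}}\right),$$
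*with absolute implied constants. The upper bound also holds for $k=2$.*

We prove the two directions as Theorems 3 and 4.

### 5.1 Lower Bound

In the equilibrium that we construct, each of three players usually postpones one of his $L$ *keys*. This blocks nearly all services of the next player. The owner would gain by bringing that key forward. Occasionally, however, he is told to postpone a random set of keys, and on those occasions bringing them forward is costly. The next lemma shows that a low-degree deviation cannot act in the first situation without acting far more in the second.

We identify subsets of $[L]=\{1,\dots,L\}$ with their indicator vectors.

**Lemma 2.** *For all integers $n,L\ge1$ there are weights $\nu(S)\ge0$, $S\subseteq[L]$, of total at most $2n^2/L$, with the following property. If $f:\{0,1\}^L\to\mathbb R_{\ge0}$ has degree at most $n$ and $f(\emptyset)=0$, then*
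$$\frac1L\sum_{j=1}^Lf(\{j\})\le\sum_S\nu(S)f(S).$$

*Proof.* Let $V$ be the space of all real functions $f$ on $\{0,1\}^L$ of degree at most $n$ with $f(\emptyset)=0$. For $f\in V$, let $F(\theta)$ be the mean of $f(S)$ when each element lies in $S$ independently with probability $\theta$. Then $F$ is a polynomial of degree at most $n$, and $F'(0)=\sum_jf(\{j\})$.

Markov's inequality for polynomials states that $\max_{[0,1]}|F'|\le2n^2\max_{[0,1]}|F|$. Hence the linear functional $f\mapsto\frac1L\sum_jf(\{j\})$ has norm at most $2n^2/L$ on $V$, with respect to the maximum norm. By the Hahn–Banach theorem, it extends with the same norm to all functions on $\{0,1\}^L$. The extension has the form $f\mapsto\sum_S\omega(S)f(S)$ with $\sum_S|\omega(S)|\le2n^2/L$. Take $\nu=|\omega|$. ∎

**Theorem 3.** *Let $k\ge3$ and $16(d+1)\le\sqrt q$. There is an ISG with uniform rewards, $k$ players and $q$ services each, whose maximum welfare is at least $kq^2/4$ and which has a degree-$d$ equilibrium with*
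$$\mathbb EX\le39(d+1)q^{3/2}.$$
*In this game no service depends on another service of the same player.*

*Proof.* Put $n=d+1$ and $L=\lceil n\sqrt q\rceil$. Then $L\le2n\sqrt q\le q/8$.

**The game.** There are three *main players*, indexed modulo $3$. Main player $i$ owns:

- $3L+1$ *sources*, namely *gates* $g_{i,j}$ and $h_{i,j}$ for $j\in[L]$, one *switch*, and $L$ *spares*;
- *keys* $a_{i,j}$ and *partners* $z_{i,j}$ for $j\in[L]$;
- $q-5L-1$ *bulk* services.

There are at least $L+1$ bulk services, since $q\ge8L$. The graph $G$ is the transitive closure of the following edges:

- $g_{i-1,j}\to a_{i,j}$ and $h_{i-1,j}\to z_{i,j}$;
- from the switch of player $i-1$ to every bulk service of player $i$;
- from every key of player $i-1$ to every partner and every bulk service of player $i$;
- from $a_{i,L}$ and $z_{i,L}$, for each main player $i$, to every service of the other $k-3$ players.

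A path of listed edges among the main players has length at most two, and each edge leads to the next player. So $G$ is acyclic and has no edge within any $T_i$. In particular, $U_i=R_i$ on schedules.

If the main players deploy their bulk last, then every deployed service is active from time $5L+1$ on. The maximum welfare is therefore at least $k(q^2-25L^2)/2\ge kq^2/4$.

**The profiles.** For $j\in[L]$, define an early slot $\kappa_j=3L+1+j$ and a late slot $\tau_j=q-L+j$. For $S\subseteq[L]$, let $\sigma_i^S$ be the following schedule.

| Slots | Services |
|---|---|
| $1,\dots,L$ | the gates $g_{i,j}$ |
| $L+1,\dots,3L+1$ | the other sources |
| $\kappa_j$ | $a_{i,j}$ if $j\notin S$, and $z_{i,j}$ if $j\in S$ |
| $4L+2,\dots,q-L$ | the bulk |
| $\tau_j$ | $z_{i,j}$ if $j\notin S$, and $a_{i,j}$ if $j\in S$ |

The order of the sources and of the bulk is the same for all $S$. Hence the permutation matrix of $\sigma_i^S$ is an affine function of $S$.

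In the *bad profile* $\beta^j$, every main player $i$ plays $\sigma_i^{\{j\}}$. For a main player $i$ and a set $S\subseteq[L]$, the *good profile* $\gamma^{i,S}$ is as follows.

- Player $i$ plays $\sigma_i^S$.
- Player $i+1$ deploys his $g$-gates in slots $1,\dots,L$, his keys in slots $L+1,\dots,2L$, and his switch in slot $2L+1$. His other sources follow in slots $2L+2,\dots,4L+1$, and then his partners and bulk.
- Player $i-1$ deploys his spares in slots $1,\dots,L$, his keys in slots $L+1,\dots,2L$, and bulk in slots $2L+1,\dots,3L+1$. He deploys $g_{i-1,j}$ at the same time as $a_{i,j}$, and $h_{i-1,j}$ at the same time as $z_{i,j}$. His switch goes in slot $4L+2$, and his remaining services fill slots $4L+3,\dots,q-L$.

The other $k-3$ players use arbitrary schedules. In each of these profiles, some $a_{i,L}$ or $z_{i,L}$ occupies slot $q$. Those players thus have no surplus and cannot gain.

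Give each $\beta^j$ weight $1/L$, and give each $\gamma^{i,S}$ the weight $\nu(S)$ of Lemma 2. Let $\mu$ be the distribution proportional to these weights. We show in four steps that $\mu$ is a degree-$d$ equilibrium.

**Step 1: every good profile is a pure Nash equilibrium.** Consider $\gamma^{i,S}$.

The keys of player $i-1$ are released by time $L$, his bulk by time $2L+1$, and his partners by time $4L+1$. Each of his services is thus active as soon as it is deployed, and his utility is the largest possible.

For player $i$, the release time of each key and each partner equals its slot. The release time of his bulk is $4L+2$. His utility is also the largest possible.

The sources and keys of player $i+1$ are active as soon as they are deployed. His partners and bulk share one release time $\rho$, the slot of the last key of player $i$. At a time $t<\rho$ he has $\min\{t,4L+1\}$ active services, and at a time $t\ge\rho$ he has $t$. Neither number can be improved.

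**Step 2: the loss in good profiles.** Fix a main player $i$ and a deviation $\varphi$ of degree at most $d$. Write $a_j,z_j$ for $a_{i,j},z_{i,j}$. Let $y_{v,t}(S)\in[0,1]$ be the probability that $\varphi(\sigma_i^S)$ deploys $v$ by time $t$. This is a polynomial of degree at most $d$ in $S$. Define
$$f(S)=\sum_{j\in S}\left(\ \sum_{t=\kappa_j}^{\kappa_L}\big(1-y_{z_j,t}(S)\big)+\sum_{t=\kappa_L+1}^{\tau_j-1}y_{a_j,t}(S)\right).$$
Then $f\ge0$, $f(\emptyset)=0$, and $f$ has degree at most $d+1=n$.

We claim that the gain of $\varphi$ at $\gamma^{i,S}$ is at most $-f(S)$. Without deviating, player $i$ earns $t$ at time $t$. By deviating, he loses
$$\ell_t=t-\sum_{v\text{ released}}y_{v,t}(S)=\sum_{v\text{ not released}}y_{v,t}(S)\ \ge\ 0.$$
For $\kappa_1\le t\le\kappa_L$, exactly $t$ of his services are released. They include every $z_j$ with $j\in S$ and $\kappa_j\le t$. The first expression for $\ell_t$ gives
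$$\ell_t\ge\sum_{j\in S:\ \kappa_j\le t}\big(1-y_{z_j,t}(S)\big).$$
For $t>\kappa_L$, no key $a_j$ with $j\in S$ and $t<\tau_j$ is released. The second expression gives
$$\ell_t\ge\sum_{j\in S:\ t<\tau_j}y_{a_j,t}(S).$$
Summing over $t$ proves the claim.

**Step 3: the gain in bad profiles.** We claim that the gain of $\varphi$ at $\beta^j$ is at most $f(\{j\})$. In this profile, the keys of player $i$ are released by time $L$. His partners and bulk have release time $\tau_j$. There are three cases for the time $t$.

1. If $t<\kappa_j$ or $t\ge\tau_j$, he already earns $t$ and cannot gain.
2. If $\kappa_j\le t\le\kappa_L$, he earns $t-1$. The deviation earns at most $t-y_{z_j,t}(\{j\})$, because $z_j$ is not released. The gain is at most $1-y_{z_j,t}(\{j\})$.
3. If $\kappa_L<t<\tau_j$, all his released services except $a_j$ are already active. The gain is at most $y_{a_j,t}(\{j\})$.

These bounds add up to $f(\{j\})$.

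**Step 4: the expected gain.** By Step 1, player $i$ gains nothing at the profiles $\gamma^{i',S}$ with $i'\ne i$. By Steps 2 and 3 and Lemma 2, the weighted sum of his gains is at most
$$\frac1L\sum_jf(\{j\})-\sum_S\nu(S)f(S)\le0.$$
Hence $\mu$ is a degree-$d$ equilibrium.

**The surplus.** In $\beta^j$, a main player earns at most $4L$ per step before time $\tau_j$. He earns at most $q$ in each of the fewer than $L$ steps from $\tau_j$ to $q-1$. So $X(\beta^j)\le15Lq$. Each good profile has surplus at most $3q^2/2$, and the good profiles have total weight at most $6n^2/L$. The bad profiles have total weight $1$. Therefore
$$\mathbb E_\mu X\le15Lq+\frac{9n^2q^2}{L}\le39\,n\,q^{3/2}.\qquad∎$$

### 5.2 Upper Bound

A low-degree deviation can approximate the search for the blocker. It brings each missing service forward with a probability that decays in the number of missing services before it. The next lemma provides this probability.

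**Lemma 3.** *For all integers $d,M\ge1$ there is a polynomial $\psi$ of degree at most $d-1$ that is non-negative and non-increasing on $[0,M]$, with*
$$\psi(0)=1\qquad\text{and}\qquad\sum_{j=0}^{M-1}\psi(j)\le1+\frac{368M}{d^2}.$$

*Proof.* For $d=1$, take $\psi=1$. Otherwise let $n=\lfloor(d+1)/3\rfloor$, so that $n\ge d/4$. The identity $K(\sin^2\theta)=(\sin n\theta/\sin\theta)^6$ defines a polynomial $K$ of degree $3n-3$. It satisfies $0\le K(u)\le\min\{n^6,u^{-3}\}$ on $(0,1]$.

If $0<\theta\le\pi/2$ and $\sin\theta\le1/n$, then $n\theta\le\pi/2$, and so $\sin n\theta\ge(2n/\pi)\sin\theta$. Thus $K\ge(2n/\pi)^6$ on $[0,n^{-2}]$. Splitting the integrals at $n^{-2}$ gives
$$\int_0^1K(u)\,du\ge(2/\pi)^6n^4,\qquad\int_0^1uK(u)\,du\le\tfrac32n^2.$$
Put $\psi(x)=\int_{x/M}^1K\big/\int_0^1K$. Its degree is $3n-2\le d-1$, and it decreases from $1$ to $0$ on $[0,M]$. Finally,
$$\sum_{j=1}^{M-1}\psi(j)\le\int_0^M\psi=M\,\frac{\int_0^1uK(u)\,du}{\int_0^1K(u)\,du}\le\frac{23M}{n^2}\le\frac{368M}{d^2}.\qquad∎$$

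**Theorem 4.** *There is an absolute constant $c>0$ such that, for every $d\ge1$, every degree-$d$ equilibrium of an ISG with uniform rewards and $q\ge2$ satisfies*
$$\mathbb EX\ge c\min\{q^2,d\,q^{3/2}\}.$$

*Proof.* Put $M=\lceil d\sqrt q\rceil$ and $m=\lceil q/2\rceil$. Take $\psi$ from Lemma 3, and let $H=\sum_{j=0}^{M-1}\psi(j)$. Let $P_i$ consist of the first $\min\{M,q\}$ services of $T_i$ in the topological order.

**The deviation.** For $v\in T_i$, let $x_{v,t}=\sum_{t'\le t}s_{v,t'}$ indicate that $v$ is deployed by time $t$. For $v\in P_i$, let
$$N_{v,t}=\sum_{u\in P_i\text{ before }v}(1-x_{u,t})$$
count the missing services that precede $v$ in the topological order. Define
$$e_{v,t}=\begin{cases}(1-x_{v,t})\,\psi(N_{v,t})&\text{if }m\le t\le q,\\ (t/m)\,e_{v,m}&\text{if }0\le t<m.\end{cases}$$
For $v\notin P_i$, put $e_{v,t}=0$. Let $w_{v,t}=x_{v,t}+e_{v,t}$. This polynomial has degree at most $d$, and $w_{v,0}=0$ and $w_{v,q}=1$.

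Moreover, $w_{v,t}$ is non-decreasing in $t$. This is clear for $v\notin P_i$, and for $t\le m$. For $v\in P_i$ and $t\ge m$, it holds because
$$1-w_{v,t}=(1-x_{v,t})\big(1-\psi(N_{v,t})\big)$$
is a product of non-negative, non-increasing factors.

If $t\ge m$ and $r$ services of $P_i$ are missing at time $t$, then $\sum_ve_{v,t}=\sum_{j=0}^{r-1}\psi(j)$. So $\sum_ve_{v,t}$ grows by at most $H/m$ per step until time $m$, and does not grow afterwards.

Put $\lambda=m/(m+H)$. We have shown that the matrix with entries $\lambda(w_{v,t}-w_{v,t-1})$ is non-negative, with row sums $\lambda$ and column sums $C_t\le1$. Add $(1-C_t)/q$ to every entry of column $t$. Since $\sum_tC_t=\lambda q$, the result is doubly stochastic. It defines a deviation of degree at most $d$ with $y_{v,t}\ge\lambda w_{v,t}$.

**Its value.** Let $B_i$ be the number of times $t\in\{m,\dots,q-1\}$ at which the blocker lies in $P_i$. At such a time the blocker $v$ is released and inactive, and $w_{v,t}=\psi(0)=1$. Every active service of player $i$ is also released and has $w_{v,t}=1$. The deviation thus achieves $U_i\ge q+\lambda(X_i+B_i)$. The equilibrium condition gives $\lambda\,\mathbb E[X_i+B_i]\le\mathbb EX_i$, that is,
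$$\mathbb EB_i\le\frac Hm\,\mathbb EX_i.$$

If the blocker at time $t$ lies in no $P_i$, then at least $M$ services precede it and are active. This happens at no more than $X/M$ times $t<q$. Hence $q-m\le\sum_iB_i+X/M$ in every profile. Taking expectations and applying Lemma 3, we obtain
$$\frac q3\le q-m\le\left(\frac Hm+\frac1M\right)\mathbb EX=O\left(\frac1q+\frac1{d\sqrt q}\right)\mathbb EX.\qquad∎$$

*Proof of Theorem 2.* The upper bound follows from Theorem 4 and (1). If $16(d+1)\le\sqrt q$, the lower bound follows from Theorem 3. Otherwise $d\sqrt q\ge q/32$, and it follows from (2). ∎

## 6 Coarse Correlated Equilibria

Theorem 4 guarantees a surplus of order $q^{3/2}$ as soon as linear deviations are available. With fixed schedules alone, the guarantee drops to about $2q$.

**Theorem 5.** *For uniform rewards, as $q\to\infty$ and uniformly in $k\ge2$,*
$$\mathrm{PoA}_0(k,q)=(1+o(1))\frac{kq}{2k+4}.$$

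*Proof.* **Upper bound.** By (1), it suffices to show that every coarse correlated equilibrium has $\mathbb EX\ge2q-4$. Let $v_1,v_2$ be the first two services in the topological order. If one player owns both, he secures a surplus of $2q-3$ by deploying them first.

So assume that player 1 owns $v_1$ and player 2 owns $v_2$. Put $\alpha=\mathbb E[q-\pi_1(v_1)]$. Player 2 can deploy $v_2$ first, so $\mathbb EX_2\ge\alpha$.

Let $A_t$ be the expected number of services in $T_1\setminus\{v_1\}$ that are active at time $t$, and put $Z=\sum_{t<q}A_t$. Then $\mathbb EX_1=\alpha+Z$. Player 1 can deploy $v_1$ first and the rest in uniformly random order. Since $A_t$ is non-decreasing, Chebyshev's sum inequality gives
$$\alpha+Z\ge q-1+\sum_{t=1}^{q-1}\frac{t-1}{q-1}A_t\ge q-1+\frac{q-2}{2(q-1)}Z.$$
Thus $Z\ge2(1-1/q)(q-1-\alpha)\ge2q-4-2\alpha$. It follows that $\mathbb EX\ge2\alpha+Z\ge2q-4$.

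**Lower bound.** Let $q$ be large, and put
$$m=\lfloor q^{1/3}\rfloor,\qquad b_1=\lfloor(q-m-1)/m\rfloor,\qquad b_2=2m.$$
Player $i\in\{1,2\}$ owns a *root* $r_i$, *keys* $c_{i,1},\dots,c_{i,m}$, and disjoint *blocks* $Q_{i,1},\dots,Q_{i,m}$ of $b_i$ services each. All remaining services of all players are *fillers*. The graph is the transitive closure of the following edges, for each $j\in[m]$:

- $r_1\to r_2\to c_{2,j}\to c_{1,j}$;
- from $c_{1,j}$ to every filler, and to every service in a block $Q_{i,l}$ with $l\ne j$.

Deploying roots and keys first gives welfare at least $k\sum_{t=m+1}^qt=(1-o(1))kq^2/2$.

In the profile $\pi^0$, both roots come last. Its surplus is zero, and every service except $r_1$ has release time $q$. Only player 1 can gain, and he gains less than $q$.

In the profile $\pi^j$, for $j\in[m]$, player $i\in\{1,2\}$ deploys his root, then his keys other than $c_{i,j}$, and then $Q_{i,j}$. He deploys $c_{i,j}$ last. All unspecified positions are arbitrary. The fillers and the blocks $Q_{i,l}$ with $l\ne j$ depend on both $c_{1,j}$ and $c_{2,j}$, so they have release time $q$. In particular, players $3,\dots,k$ cannot gain.

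Now let player $i\in\{1,2\}$ deviate from $\pi^j$ to a fixed schedule, where $j$ is uniformly random. His root and keys already give him a surplus of at least $m(q-m)$, and they can give at most $(m+1)q$. He gains at most $q+m^2$ from them.

In $\pi^j$, the services of $Q_{i,j}$ are active as soon as they are deployed, and their average slot is $m+(b_i+1)/2$. In the fixed schedule, the average slot of all $mb_i$ block services is at least $(mb_i+1)/2$. His expected net loss is therefore at least
$$\Lambda_i=b_i\left(\frac{(m-1)b_i}{2}-m\right)-q-m^2.$$
For large $q$ we have $\Lambda_2=2m^3-5m^2-q>0$ and $\Lambda_1=(1-o(1))\,b_1q/2$.

Put $p=q/\Lambda_1<1$. Play each $\pi^j$ with probability $p/m$, and play $\pi^0$ otherwise. The expected gain of player 1 is at most $q-p\Lambda_1=0$, and that of player 2 is negative. This is therefore a coarse correlated equilibrium.

In $\pi^j$, only $2m+b_1+b_2$ services are active before time $q$. Hence
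$$\mathbb EX\le p\,q\,(2m+b_1+b_2)=(2+o(1))\,q,$$
and the expected welfare is at most $(k+2+o(1))q$. ∎

## 7 Conclusions

For uniform rewards and a fixed number $k\ge3$ of players, the price of anarchy of ISGs is $\Theta(q)$ at degree zero. It is $\Theta(\sqrt q/d)$ at degrees $1\le d\le\sqrt q$, and constant beyond that. The bound $(q+1)/2$ of Abeliuk et al. can thus be replaced by a constant for Nash and correlated equilibria, but not for equilibria of any fixed degree.

Two questions remain open. For two players we have determined the price of anarchy of correlated equilibria exactly and that of coarse correlated equilibria asymptotically. We do not know whether the upper bound $O(1+\sqrt q/d)$ is tight in between. Also, our lower bounds concern the worst equilibrium of a given degree. They limit what a regret guarantee alone can imply, and leave open whether a particular learning rule, such as multiplicative weights, reaches good schedules quickly.

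## References

- A. Abeliuk, H. Aziz, G. Berbeglia, S. Gaspers, P. Kalina, N. Mattei, D. Peters, P. Stursberg, P. Van Hentenryck, and T. Walsh. Interdependent scheduling games. *IJCAI*, 2016. arXiv:1605.09497.
- R. Aumann. Subjectivity and correlation in randomized strategies. *Journal of Mathematical Economics*, 1974.
- M. Bun and J. Thaler. Dual lower bounds for approximate degree and Markov–Bernstein inequalities. *ICALP*, 2013.
- C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, and B. H. Zhang. A lower bound on swap regret in extensive-form games. Preprint, 2024.
- G. Farina and C. Pipis. Polynomial-time linear-swap regret minimization in imperfect-information sequential games. *NeurIPS*, 2023.
- M. Feldman, B. Lucier, and N. Nisan. Correlated and coarse equilibria of single-item auctions. *WINE*, 2016. arXiv:1601.07702.
- G. Gordon, A. Greenwald, and C. Marks. No-regret learning in convex games. *ICML*, 2008.
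- A. Greenwald and A. Jafari. A general class of no-regret learning algorithms and game-theoretic equilibria. *COLT*, 2003.
- B. Monnot and G. Piliouras. Limits and limitations of no-regret learning in games. *The Knowledge Engineering Review*, 2017.
- H. Moulin and J.-P. Vial. Strategically zero-sum games: The class of games whose completely mixed equilibria cannot be improved upon. *International Journal of Game Theory*, 1978.
- N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.
- T. Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM*, 2015.
- A. M. Smith, A. D. González, L. Dueñas-Osorio, and R. M. D'Souza. Interdependent network recovery games. *Risk Analysis*, 2017. doi:10.1111/risa.12923.
- R. Špalek. A dual polynomial for OR. Preprint, 2008.
- B. H. Zhang, I. Anagnostides, G. Farina, and T. Sandholm. Efficient Φ-regret minimization with low-degree swap deviations in extensive-form games. *NeurIPS*, 2024.
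- B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, and T. Sandholm. Learning and computation of Φ-equilibria at the frontier of tractability. arXiv:2502.18582, 2025.
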